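\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent{\em Proof.}}{\hfill$\Box$\par\medskip}

\title{\bf The Chomicki--Marcinkowski Bounds for\\
Consistent Query Answers, without Gadgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the five theorems in which Chomicki and
Marcinkowski classified the data complexity of consistent query answers.
The two hardest state that a suitable one-literal existential query is
co-NP-complete under two key dependencies, and also under a suitable single
denial constraint. They were proved by two separate gadget constructions.
We obtain both from one database, the incidence matrix of a graph with some
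extra rows and columns, by counting edges.
\end{abstract}

\section{Introduction}

A database assembled from several sources may violate its integrity
constraints, with nothing to indicate which tuples are at fault. Arenas,
Bertossi and Chomicki \cite{ABC99} proposed to query such a database through
its {\em repairs}. For the constraints studied here, these are the maximal
subsets that satisfy the constraints. An answer is {\em consistent} when all
the repairs agree on it.

\begin{example}
Suppose that {\it Employee} and {\it Desk} are both keys of the relation
\begin{center}
\begin{tabular}{|lll|}
\hline
{\it Employee} & {\it Desk} & {\it Status}\\\hline
{\rm Ada} & {\rm 1} & {\rm confirmed}\\
{\rm Ada} & {\rm 2} & {\rm pending}\\
{\rm Ben} & {\rm 2} & {\rm confirmed}\\\hline
\end{tabular}
\end{center}
The repairs are the maximal matchings of employees to desks: the middle
tuple alone, and the two outer tuples together. In both of them Ada has a
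desk. To see that some repair has no pending assignment, we need not build
a whole repair. It suffices to notice that the first tuple, once kept,
blocks the second.
\end{example}

Chomicki and Marcinkowski \cite{CM02} asked how hard it is to decide whether
a fixed sentence holds in all repairs, for a fixed set of functional
dependencies (FDs) or denial constraints. Their main result is a
classification in five theorems, whose numbering we keep. The problem is in
PTIME for quantifier-free sentences under any denial constraints
(Theorem~\ref{t:qf}), and for existential sentences with one positive
database literal under one FD (Theorem~\ref{t:fd}). It is co-NP-complete for
a suitable choice of one key and a two-literal query
(Theorem~\ref{t:onekey}), of two keys and a one-literal query
(Theorem~\ref{t:twokeys}), and of one denial constraint and a one-literal
query (Theorem~\ref{t:denial}).

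Most of the work in \cite{CM02} goes into the last two theorems.
Theorem~\ref{t:twokeys} is proved from 3-COLORABILITY, with a gadget of ten
nodes and fourteen edges for each vertex. Theorem~\ref{t:denial} is proved
from 3SAT, through another graph problem and other gadgets. The journal
version \cite{CM05} retains both proofs. The problem behind
Theorem~\ref{t:twokeys} is whether a bipartite graph has a maximal matching
that avoids given edges. It has since been shown NP-complete by Casel et al.\
\cite{CFKMS18}, by Kobayashi, Kurita and Wasa \cite{KKW21}, and by B\'erczi,
Cs\'aji and Kir\'aly \cite{BCK22}, each time by a gadget reduction from
satisfiability. The simplest earlier proof known to us is
\cite[Theorem~3]{KKW21}, which wires together a three-node path for each
variable and a path of three or five nodes for each clause. The gadgets of
\cite{CFKMS18,KKW21} also give hardness for planar graphs of maximum degree
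three, a restriction that is claimed neither in \cite{CM02} nor here.

In this paper one reduction from CLIQUE proves both
Theorem~\ref{t:twokeys} and Theorem~\ref{t:denial}. It has no gadgets: the
input graph enters the database unchanged, and the keys serve only to
enforce two cardinality bounds. No second reduction is needed, because one
denial constraint can do the work of the two keys on this database. The only
results we assume are the NP-completeness of SAT \cite{Cook71} and of CLIQUE
\cite{Karp72}.

Several ingredients are borrowed. Counting in the incidence graph is the
classical way to reduce CLIQUE to the balanced biclique problem
\cite{Johnson87} and to the allocation of spare rows and columns
\cite{KF87}. Trading maximality for a covering condition is an idea present
in \cite{CM02,CFKMS18,BCK22}. Merging several dependencies into one has a
precedent in the theory of template dependencies \cite{FMUY83}.
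Theorems~\ref{t:qf}--\ref{t:onekey} were easy from the start. We prove them
to make the account complete, and the ideas there are those of \cite{CM02}.

\section{Basic Notions}

We use the setting of \cite{CM02}. There is one relation symbol $R$, and an
{\em instance} is a finite set of tuples. Each attribute ranges either over
uninterpreted constants or over numbers, and numbers may be compared by the
built-in predicates $=,\neq,<,>,\leq,\geq$. Constraints are of two kinds.
\begin{itemize}
\item A {\em denial constraint} is the universal closure of a formula
$\neg[R(\bar{x}_1)\wedge\cdots\wedge R(\bar{x}_m)\wedge\phi]$, where
$m\geq 1$ and $\phi$ is a conjunction of built-in atoms. As usual, several
atoms may be matched by the same tuple.
\item An {\em FD} $X\rightarrow Y$ requires tuples that agree on the
attributes $X$ to agree on the attributes $Y$. It is a {\em key dependency}
if $X\cup Y$ contains all attributes, so that no two distinct tuples may
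agree on $X$.
\end{itemize}

Fix a finite set $F$ of constraints, and call an instance {\em consistent}
if it satisfies $F$. Subsets of consistent instances are consistent.

\begin{definition}
A {\em repair} of an instance $r$ is an inclusion-maximal consistent subset
of $r$. We write $r\models_F Q$ if the sentence $Q$ is true in every repair
of $r$.
\end{definition}

\begin{definition}
A consistent instance $s$ {\em blocks} a tuple $t$ if $s\cup\{t\}$ is
inconsistent.
\end{definition}

\section{Data Complexity}

For fixed $F$ and $Q$, we study the set $D_{F,Q}=\{r: r\models_F Q\}$.

\begin{proposition}\label{p:block}
Let $P\subseteq r$. Some repair of $r$ is disjoint from $P$ if and only if
some consistent subset of $r-P$ blocks every tuple of $P$.
\end{proposition}

\begin{proof}
By maximality, a repair blocks every tuple of $r$ that it omits. Conversely,
any consistent $s\subseteq r$ extends to a repair, and this repair, being
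consistent, contains no tuple blocked by $s$.
\end{proof}

\begin{proposition}{\rm\cite{ABCHRS03}}\label{p:conp}
For every closed conjunctive query $Q$, $D_{F,Q}$ is in co-NP.
\end{proposition}

\begin{proof}
Guess $s\subseteq r$ and check in polynomial time that it is consistent,
blocks every tuple of $r-s$, and falsifies $Q$.
\end{proof}

\subsection{Tractable cases}

\begin{theorem}\label{t:qf}
If $F$ is a finite set of denial constraints and $Q$ is a quantifier-free
sentence, then $D_{F,Q}$ is in PTIME.
\end{theorem}

\begin{proof}
Suppose that $R$ occurs $n$ times in $Q$ and at most $d\geq 1$ times in each
constraint. Let $T$ be the set of tuples of $r$ named in $Q$. The truth of
$Q$ in a set $s\subseteq r$ depends only on $s\cap T$. Call a consistent
$s\subseteq r$ {\em decisive} if $|s|\leq dn$ and $s$ contains or blocks each
tuple of $T$.

Extending a decisive set to a repair adds no tuple of $T$. Conversely, every
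repair $r'$ has a decisive subset with the same tuples of $T$: for each
$t\in T$, take $t$ itself if $t\in r'$, and otherwise take fewer than $d$
tuples of $r'$ that violate a constraint together with $t$. So
$r\models_F Q$ if and only if $Q$ holds in all decisive sets. These can be
listed by trying at most $(|r|+1)^{dn}$ candidates.
\end{proof}

\begin{theorem}\label{t:fd}
Let $F$ consist of one FD, and let
$Q\equiv\exists\bar{t}\,[R(\bar{t})\wedge\phi(\bar{t})]$, where $\phi$ is a
quantifier-free formula over the built-in predicates. There is a first-order
sentence $Q'$ such that, for all $r$, $r\models_F Q$ if and only if
$r\models Q'$. Moreover, $D_{F,Q}$ is in PTIME.
\end{theorem}

\begin{proof}
Write the FD as $X\rightarrow Y$ with $X$ and $Y$ disjoint. Divide $r$ into
{\em groups} by the values of $X$, and each group into {\em classes} by the
values of $Y$. A subset of $r$ is consistent exactly when it meets at most
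one class in each group. The repairs are therefore obtained by choosing one
whole class from each group. Some choice avoids all tuples satisfying $\phi$,
except when there is a group in which every class has such a tuple. With
$\bar{x},\bar{y},\bar{z}$ standing for $X$, $Y$ and the remaining
attributes, the existence of such a group is expressed by
\[
Q'\equiv\exists\bar{x},\bar{y},\bar{z}\,\Bigl[R(\bar{x},\bar{y},\bar{z})\wedge
\forall\bar{u},\bar{v}\,\bigl[R(\bar{x},\bar{u},\bar{v})\Rightarrow
\exists\bar{w}\,[R(\bar{x},\bar{u},\bar{w})\wedge
\phi(\bar{x},\bar{u},\bar{w})]\bigr]\Bigr].
\]
Every quantifier is restricted to tuples of $r$, so $Q'$ can be evaluated in
polynomial time.
\end{proof}

We turn to the intractable cases, where Proposition~\ref{p:conp} leaves only
hardness to be shown. From now on $R$ has three attributes $A,B,C$, and
distinct objects stored in the database are coded by distinct numbers.

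\subsection{One key, two literals}

\begin{theorem}\label{t:onekey}
Let $F=\{A\rightarrow BC\}$ and
$Q\equiv\exists x,y,z\,[R(x,y,c)\wedge R(z,y,c')]$, where $c$ and $c'$ are
distinct constants. Then $D_{F,Q}$ is co-NP-complete.
\end{theorem}

\begin{proof}
Reduction from SAT. Given a CNF formula with nonempty clauses, store
$(i,p,c)$ if clause $i$ contains the variable $p$ unnegated, and $(i,p,c')$
if it contains $\neg p$. The repairs are the ways of choosing one literal
from each clause, and $Q$ says that two chosen literals are complementary.
Hence some repair falsifies $Q$ exactly when the formula is satisfiable.
\end{proof}

\subsection{Two keys, one literal}

CLIQUE asks whether a simple graph $G=(V,E)$ has $k$ pairwise adjacent
vertices. We may assume that $k\geq 2$ and $\binom{k}{2}\leq|E|$, since the
other inputs are trivial. Take disjoint sets $I$ and $J$ of new elements with
\[
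|I|=k,\qquad |J|=|E|-\binom{k}{2}.
\]
Our instance, computable in polynomial time, is $r=P\cup S$, where
\begin{align*}
P&=\{(v,e,b): e\in E,\ v\in e\},\\
S&=\{(x,y,c_{xy}): (x,y)\in(V\times I)\cup(J\times E)\}.
\end{align*}
Here $b$ is a fixed constant, and the values $c_{xy}$ differ from $b$ and
from one another. If $A$ indexes rows and $B$ indexes columns, then $P$ is
the incidence matrix of $G$, and $S$ borders it with the columns $I$ and the
rows $J$.

\begin{lemma}\label{l:clique}
Under the keys $A\rightarrow BC$ and $B\rightarrow AC$, some consistent
$s\subseteq S$ blocks every tuple of $P$ if and only if $G$ has a clique of
size $k$.
\end{lemma}

\begin{proof}
A set $s\subseteq S$ is consistent exactly when it is a matching, that is,
when no two of its tuples share a row or a column. It then blocks $(v,e,b)$
exactly when it matches $v$ or $e$.

Given a clique $K$ of size $k$, match $K$ with $I$, and match $J$ with the
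$|E|-\binom{k}{2}$ edges not contained in $K$. Each unmatched edge has both
ends matched, so all of $P$ is blocked.

Conversely, suppose that a matching $s\subseteq S$ blocks all of $P$. It
matches at most $|J|$ edges, so at least $\binom{k}{2}$ edges are unmatched.
The ends of these edges must all be matched, so there are at most $|I|=k$
such ends. But $\binom{k}{2}$ edges on at most $k$ vertices form a clique of
size $k$.
\end{proof}

\begin{theorem}\label{t:twokeys}
Let $F=\{A\rightarrow BC,\ B\rightarrow AC\}$ and
$Q\equiv\exists x,y\,[R(x,y,b)]$. Then $D_{F,Q}$ is co-NP-complete.
\end{theorem}

\begin{proof}
A repair of $r$ falsifies $Q$ exactly when it is disjoint from $P$. By
Proposition~\ref{p:block} and Lemma~\ref{l:clique}, such a repair exists if
and only if $G$ has a clique of size $k$.
\end{proof}

\subsection{One denial constraint, one literal}

\begin{theorem}\label{t:denial}
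There is a denial constraint $f$ such that $D_{\{f\},Q}$ is co-NP-complete
for $Q\equiv\exists x,y\,[R(x,y,b)]$.
\end{theorem}

\begin{proof}
Let $f$ be the universal closure of
\[
\neg[R(x,y,z)\wedge R(x,y',z')\wedge R(x',y,z'')\wedge z'\neq z''].
\]
This is equivalent to the pair of FDs $A\rightarrow C$ and $B\rightarrow C$.
Indeed, the FDs force $z'=z=z''$. Conversely, if $t,t'$ violate
$A\rightarrow C$, then the triple $t,t',t$ violates $f$, and if they violate
$B\rightarrow C$, then the triple $t,t,t'$ does.

Keep the same instance $r$. Lemma~\ref{l:clique} refers only to the
consistency of sets $s$ and $s\cup\{t\}$ with $s\subseteq S$ and $t\in P$.
Within such a set all $C$-values are distinct, so the two FDs hold exactly
when no two tuples agree on $A$ or on $B$, that is, when the two keys hold.
The lemma is therefore true with $f$ in place of the keys. By
Proposition~\ref{p:block}, some repair with respect to $f$ falsifies $Q$ if
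and only if $G$ has a clique of size $k$.
\end{proof}

The constraint $f$ is not the one chosen in \cite{CM02}, but it has the same
size: three atoms over a ternary relation and one disequality.

\begin{thebibliography}{99}

\bibitem{ABC99}
M.~Arenas, L.~Bertossi, and J.~Chomicki.
\newblock Consistent Query Answers in Inconsistent Databases.
\newblock In {\em ACM Symposium on Principles of Database Systems}, pages
68--79, 1999.

\bibitem{ABCHRS03}
M.~Arenas, L.~Bertossi, J.~Chomicki, X.~He, V.~Raghavan, and J.~Spinrad.
\newblock Scalar Aggregation in Inconsistent Databases.
\newblock {\em Theoretical Computer Science}, 296:405--434, 2003.

\bibitem{BCK22}
K.~B\'erczi, G.~Cs\'aji, and T.~Kir\'aly.
\newblock Manipulating the Outcome of Stable Matching and Roommates Problems.
\newblock arXiv:2204.13485, 2022.

\bibitem{CFKMS18}
K.~Casel, H.~Fernau, M.~Khosravian Ghadikolaei, J.~Monnot, and F.~Sikora.
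\newblock On the Complexity of Solution Extension of Optimization Problems.
\newblock arXiv:1810.04553, 2018.

\bibitem{CM02}
J.~Chomicki and J.~Marcinkowski.
\newblock On the Computational Complexity of Consistent Query Answers.
\newblock arXiv:cs/0204010, 2002.

\bibitem{CM05}
J.~Chomicki and J.~Marcinkowski.
\newblock Minimal-Change Integrity Maintenance Using Tuple Deletions.
\newblock {\em Information and Computation}, 197:90--121, 2005.
\newblock arXiv:cs/0212004.

\bibitem{Cook71}
S.~A. Cook.
\newblock The Complexity of Theorem-Proving Procedures.
\newblock In {\em ACM Symposium on Theory of Computing}, pages 151--158, 1971.

\bibitem{FMUY83}
R.~Fagin, D.~Maier, J.~D. Ullman, and M.~Yannakakis.
\newblock Tools for Template Dependencies.
\newblock {\em SIAM Journal on Computing}, 12:36--59, 1983.

\bibitem{Johnson87}
D.~S. Johnson.
\newblock The NP-Completeness Column: An Ongoing Guide.
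\newblock {\em Journal of Algorithms}, 8:438--448, 1987.

\bibitem{Karp72}
R.~M. Karp.
\newblock Reducibility among Combinatorial Problems.
\newblock In {\em Complexity of Computer Computations}, pages 85--103. Plenum
Press, 1972.

\bibitem{KKW21}
Y.~Kobayashi, K.~Kurita, and K.~Wasa.
\newblock Polynomial-Delay Enumeration of Large Maximal Matchings.
\newblock arXiv:2105.04146, 2021.

\bibitem{KF87}
S.-Y. Kuo and W.~K. Fuchs.
\newblock Efficient Spare Allocation for Reconfigurable Arrays.
\newblock {\em IEEE Design \& Test of Computers}, 4(1):24--31, 1987.

\end{thebibliography}
\end{document}
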